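# OPTIMAL RATES FOR SIMULTANEOUS EXPANSIONS WITH THE PARSEVAL PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence $\varphi_1,\varphi_2,\dots$ from a dictionary $\mathcal D$ in a real Hilbert space assigns to each element $f$ the residuals
$$f_0=f,\qquad f_m=f_{m-1}-\langle f_{m-1},\varphi_m\rangle\varphi_m .$$
If they tend to zero, we get an expansion of $f$ with the Parseval property. We ask how well one sequence can serve $N$ given elements $f^1,\dots,f^N$. For elements of the closed symmetric convex hull of $\mathcal D$, the estimates of Leviatan and Temlyakov have an exponent of order $N^{-1/2}$. For such elements we prove that for each prescribed $m$ there is a sequence with $\sum_i\|f^i_m\|^2\le CN^2/m$. When $m\ge N$, this is the best possible order for general dictionaries. We also construct one infinite sequence with $\max_i\|f^i_m\|\le C(N/m)^{1/2}\ln(2+m/N)$ for all $m$. Finally, suppose that each $f^i$ has its own expansion with error at most $(m+1)^{-a}$. If $0<a<1/2$, there is a common expansion with error at most $C(a)(1+m/N)^{-a}$. For each $a\ge1/2$ this can fail with $N=2$.

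## 1. Introduction

This paper deals with nonlinear approximation of several elements by one sequence of terms from a redundant system. We are interested in methods that produce a series, so that a coefficient is never changed after it has been computed.

Let $H$ be a real Hilbert space. A *dictionary* is a set $\mathcal D\subset H$ of unit vectors whose span is dense. We write $\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|$, and denote by $A_1(\mathcal D)$ the closed convex hull of $\mathcal D\cup(-\mathcal D)$. Given $\varphi_1,\varphi_2,\ldots\in\mathcal D$, with repetitions allowed, put
$$f_0:=f,\qquad c_m(f):=\langle f_{m-1},\varphi_m\rangle,\qquad f_m:=f_{m-1}-c_m(f)\varphi_m. \tag{1.1}$$
We call the passage from $f_{m-1}$ to $f_m$ a *step with* $\varphi_m$. The map $f\mapsto f_m$ is a linear contraction, and $\|f_m\|^2=\|f_{m-1}\|^2-c_m(f)^2$. If $f_m\to0$, then
$$f=\sum_{j=1}^\infty c_j(f)\varphi_j,\qquad \|f\|^2=\sum_{j=1}^\infty c_j(f)^2 .$$
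Below, *expansion* always means a series of this kind. Such series are also called orthorecursive [11].

The Pure Greedy Algorithm chooses $\varphi_m$ to maximize $|c_m(f)|$. Its error on $A_1(\mathcal D)$ is at most $m^{-1/6}$ [5], and its exact worst-case exponent is $0.182\ldots$ (see [6]). With his recursive greedy algorithm, Livshits [10] obtained estimates for a single element that are exact in the power scale.

Expansions of $f^1,\dots,f^N$ along a common sequence were introduced by Lutoborski and Temlyakov [12]. Their Vector Weak Greedy Algorithm (VWGA) with parameter $0<t\le1$ takes any $\varphi_m$ with
$$\max_i|\langle f^i_{m-1},\varphi_m\rangle|\ge t\max_i\|f^i_{m-1}\|_{\mathcal D}.$$
Leviatan and Temlyakov proved the following estimate.

**Theorem 1.1** ([9]). *If $f^1,\dots,f^N\in A_1(\mathcal D)$, then the residuals of the VWGA satisfy*
$$\sum_{i=1}^N\|f^i_m\|^2\le N^2(1+mt^2/N)^{-t/(2N^{1/2}+t)}.$$

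They also estimated $\max_i\|f^i_m\|$ for an algorithm that serves the elements in turn, again with an exponent of order $N^{-1/2}$. They showed that this order is sharp for an element which receives one greedy step out of every $N$, the other steps being arbitrary. So steps made for the other elements can do much more harm than a delay by the factor $N$. Orthogonal algorithms (see [12]) avoid the loss in the exponent, but they recompute the coefficients and give no expansion.

Our aim is to determine how much of this loss is unavoidable when the common sequence is chosen well. As in [1], we measure the regularity of $f\in H$ by the $K$-functional
$$K(f,t):=\inf\Big\{\big\|f-\sum_k c_kg_k\big\|+t\sum_k|c_k|\Big\},\qquad t>0,$$
where the infimum is over finite sums with $g_k\in\mathcal D$. For $f\in A_1(\mathcal D)$ we have $K(f,t)\le\min(1,t)$. In Section 2 we prove

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. For any dictionary $\mathcal D$, any $f^1,\dots,f^N\in H$ and any $m\ge1$, there are $\varphi_1,\dots,\varphi_m\in\mathcal D$, which may depend on $m$, such that*
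$$\sum_{i=1}^N\|f^i_m\|^2\le C\sum_{i=1}^N K\big(f^i,(N/m)^{1/2}\big)^2 .$$
*In particular, if $f^1,\dots,f^N\in A_1(\mathcal D)$, then*
$$\sum_{i=1}^N\|f^i_m\|^2\le CN^2/m. \tag{1.2}$$

For $m\ge N$ and an orthonormal dictionary, the order in (1.2) cannot be improved even if the coefficients are chosen freely. Thus, in the worst case on $A_1(\mathcal D)$, the rule (1.1) costs only a constant factor.

In Section 3 we construct a greedy algorithm that does not know $m$ in advance and controls each residual separately.

**Theorem 1.3.** *Let $\mathcal D$ be a dictionary, let $f^1,\dots,f^N\in H$, and put $\omega(t):=\max_iK(f^i,t)$. There is an infinite sequence in $\mathcal D$ along which all $N$ expansions converge and, for every $m\ge1$,*
$$\max_i\|f^i_m\|\le\frac2r\int_0^r\omega(1/s)\,ds,\qquad r:=\Big(\frac m{12N}\Big)^{1/2}. \tag{1.3}$$
*In particular, if $f^1,\dots,f^N\in A_1(\mathcal D)$, then*
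$$\max_i\|f^i_m\|\le C(N/m)^{1/2}\ln(2+m/N). \tag{1.4}$$

This lets us decide exactly which power rates can always be shared.

**Theorem 1.4.** *Let $a>0$. Suppose that each of $f^1,\dots,f^N$ has an expansion along its own sequence in $\mathcal D$, with error at most $(m+1)^{-a}$ for all $m\ge0$.*

(i) *If $a<1/2$, then there is a common sequence in $\mathcal D$ for which*
$$\max_i\|f^i_m\|\le C(a)(1+m/N)^{-a},\qquad m\ge0 .$$
*For general dictionaries this is sharp up to the factor $C(a)$.*

(ii) *If $a\ge1/2$, then there are a dictionary and two such elements $f^1,f^2$ for which every common sequence gives*
$$\limsup_{m\to\infty}m^a\max_i\|f^i_m\|=\infty .$$

These theorems use new selection rules and make no claim about the rate of the VWGA itself. We do not know whether the logarithm in (1.4) can be removed.

Several ingredients come from earlier work. Returning to elements that have already been used is the idea behind [10]. Section 2 uses Maurey's random sampling [15], a theorem of Kyng, Luh and Song [7] that builds on [13], and random selectors in the spirit of Bourgain and Tzafriri [3]. Section 3 combines a barrier, as in [2], with a quadratic function of the kind used for coordinate descent in [14]. The recursion (1.1) also describes the error of the Kaczmarz method. The dimension-free estimates for that method in [4], [16] bound an average of $\langle f_m,g\rangle^2$ over the dictionary, whereas we bound $\|f_m\|$.

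## 2. Rate of simultaneous approximation in $m$ steps

The letters $C$ and $c$, without indices, denote positive absolute constants whose values may change. The Euclidean norm of a coordinate vector is $|\cdot|$, and $v\otimes v$ is the operator $x\mapsto\langle x,v\rangle v$. We need two known results.

**Lemma 2.1** ([7]). *Let $v_1,\dots,v_n$ be vectors in a finite-dimensional Hilbert space, and let $\zeta_1,\dots,\zeta_n$ be independent real random variables with finite supports. There are numbers $p_j$ in the supports of the $\zeta_j$ such that*
$$\Big\|\sum_j(p_j-\mathbb E\zeta_j)\,v_j\otimes v_j\Big\|\le4\Big\|\sum_j\operatorname{Var}(\zeta_j)\|v_j\|^2\,v_j\otimes v_j\Big\|^{1/2}.$$

**Lemma 2.2** ([8, Theorem 4.12]). *Let $T\subset\mathbb R^n$ be bounded, and let $\varepsilon_j$ be independent symmetric signs. Then*
$$\mathbb E\sup_{x\in T}\Big|\sum_j\varepsilon_j|x_j|\Big|\le2\,\mathbb E\sup_{x\in T}\Big|\sum_j\varepsilon_jx_j\Big|.$$

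Let $H_N$ be the orthogonal sum of $N$ copies of $H$. For $b\in\mathbb R^N$ and $g\in H$, write $bg:=(b^1g,\dots,b^Ng)$. For $F=(f^1,\dots,f^N)$, write $F_m:=(f^1_m,\dots,f^N_m)$. Theorem 1.2 will follow from an estimate in which $N$ does not appear.

**Theorem 2.1.** *Let $F=\sum_{j=1}^nc_jg_j$, where $c_j\in\mathbb R^N$ and $\|g_j\|=1$. For each $m\ge1$ there are $\varphi_1,\dots,\varphi_m\in\{g_1,\dots,g_n\}$ such that*
$$\|F_m\|\le Cm^{-1/2}\sum_j|c_j|.$$

Fast progress is possible as long as the residual has a representation with a small sum of coefficient norms. The difficulty is that this sum may grow by a constant each time the error is halved. We shall make the early, large steps only on thin random subsets of the $g_j$. Large coefficients on these subsets cannot cancel each other, so they must become small together with the residual.

We may assume that all $c_j\ne0$, that $\sum_j|c_j|=1$, and that the $g_j$ span $H$. Fix $0<\lambda\le1$. We first discard the elements that are redundant at accuracy $\lambda^{1/2}$.

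**Lemma 2.3.** *There are a nonempty set $S\subset\{1,\dots,n\}$, numbers $p_j>0$ and vectors $d_j\in\mathbb R^N$, $j\in S$, such that $G:=\sum_{j\in S}d_jg_j$ satisfies*
$$\sum_{j\in S}p_j\le2,\qquad \sum_{j\in S}\frac{|d_j|^2}{p_j}\le2,\qquad \|F-G\|^2\le2\lambda. \tag{2.1}$$
*Moreover, there is a symmetric matrix $\Gamma$ on $\mathbb R^S$ with*
$$\|\Gamma\|\le1,\qquad \Gamma_{jj}\ge\frac1{576},\qquad |\Gamma\beta|^2\le\frac1\lambda\Big\|\sum_{j\in S}p_j^{1/2}\beta_jg_j\Big\|^2,\quad\beta\in\mathbb R^S. \tag{2.2}$$

*Proof.* Put
$$\mu_j:=|c_j|,\qquad M:=\lambda I+\sum_j\mu_j\,g_j\otimes g_j,\qquad v_j:=M^{-1/2}g_j .$$
Then $\sum_j\mu_jv_j\otimes v_j\le I$ and $\|v_j\|^2\ge1/2$. Hence the vectors $\tilde v_j:=(v_j,1)\in H\oplus\mathbb R$ satisfy
$$\sum_j\mu_j\tilde v_j\otimes\tilde v_j\le2I,\qquad \|\tilde v_j\|^2\le3\|v_j\|^2 .$$
Let $\zeta_j$ have mean $\mu_j$ and take only the values $0$ and $\max\{\mu_j,(128\|\tilde v_j\|^2)^{-1}\}$. Then $\operatorname{Var}(\zeta_j)\|\tilde v_j\|^2\le\mu_j/128$. Lemma 2.1 gives values $p_j$ with
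$$\Big\|\sum_j(p_j-\mu_j)\,\tilde v_j\otimes\tilde v_j\Big\|\le\frac12 .$$
Set $S:=\{j:p_j>0\}$ and $M_1:=\lambda I+\sum_jp_j\,g_j\otimes g_j$. The two diagonal blocks of the last operator give
$$\tfrac12\le\sum_jp_j\le\tfrac32,\qquad \tfrac12M\le M_1\le\tfrac32M .$$

Let $\Gamma$ be the Gram matrix of the vectors $p_j^{1/2}M_1^{-1/2}g_j$, $j\in S$. Then $0\le\Gamma\le I$ and
$$\Gamma_{jj}\ge\tfrac23p_j\|v_j\|^2\ge\tfrac29p_j\|\tilde v_j\|^2\ge\tfrac1{576}.$$
The last inequality in (2.2) follows from $\Gamma^2\le\Gamma$ and $M_1\ge\lambda I$.

Finally, put $x^i:=M_1^{-1}f^i$ and $d^i_j:=p_j\langle x^i,g_j\rangle$. Then $F-G=(\lambda x^i)_{i=1}^N$, and
$$\sum_{j\in S}\frac{|d_j|^2}{p_j}+\frac{\|F-G\|^2}\lambda=\sum_i\langle M_1^{-1}f^i,f^i\rangle\le2\sum_i\Big\|\sum_jc^i_jv_j\Big\|^2\le2\sum_j\frac{|c_j|^2}{\mu_j}=2.\qquad\square$$

From now on $j$ runs over $S$. Put $B:=577$ and $L:=(2B)^4$. Take mutually independent symmetric signs $\varepsilon_j$ and random integers $\kappa_j$ with
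$$\mathbb P(\kappa_j\ge q)=L^{-q},\qquad q=0,1,\dots.$$
Define
$$\bar\rho_j:=L^{\kappa_j},\qquad \rho_j:=\begin{cases}\bar\rho_j,&\varepsilon_j=1,\\1,&\varepsilon_j=-1,\end{cases}\qquad w_j:=p_j\rho_j^{3/2}.$$
We shall use that
$$\mathbb E\bar\rho_j^{1/2}\le2,\qquad \mathbb P(\rho_j\ge t)\ge(2Lt)^{-1}\quad(t\ge1). \tag{2.3}$$
For a family $b=(b_j)$ of scalars, or of vectors in $\mathbb R^N$, put
$$Q(b):=\frac1\lambda\Big\|\sum_jb_jg_j\Big\|^2+\sum_j\frac{|b_j|^2}{w_j}.$$

**Lemma 2.4.** *There is a random variable $X\ge0$ with $\mathbb EX\le C$ such that, for all families $b_j\in\mathbb R^N$,*
$$\sum_j\rho_j^{1/8}|b_j|\le X\,Q(b)^{1/2}. \tag{2.4}$$

*Proof.* Consider the following symmetric convex body in $\mathbb R^S$ and its support function:
$$\mathcal B:=\Big\{\beta:\ |\Gamma\beta|\le1,\ \sum_j\bar\rho_j^{-3/2}\beta_j^2\le1\Big\},\qquad \|\xi\|_*:=\max_{\beta\in\mathcal B}\langle\xi,\beta\rangle .$$
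They do not depend on the signs $\varepsilon_j$. Let $D$ be the diagonal part of $\Gamma$, and let $J:=I-\Gamma D^{-1}$. Then $J$ has zero diagonal, and $\|D^{-1}\|,\|J\|\le B$. The identity $\xi=\Gamma D^{-1}\xi+J\xi$ and the Cauchy inequality give, respectively,
$$\|\xi\|_*\le B|\xi|+\|J\xi\|_*,\qquad \|\xi\|_*^2\le\sum_j\bar\rho_j^{3/2}\xi_j^2. \tag{2.5}$$

Let $P_q$ be the coordinate projection onto $\{j:\kappa_j\ge q\}$. We claim that for each nonrandom $\xi$,
$$\mathbb E\|P_q\xi\|_*\le CL^{-q/4}|\xi|,\qquad q\ge0. \tag{2.6}$$
Let $|\xi|=1$. Define $\eta_q:=P_q\xi$ and $\eta_{k+1}:=P_{k+1}J\eta_k$ for $k\ge q$. The vector $\eta_k$ is determined by $P_0,\dots,P_k$, and almost surely it vanishes for large $k$. Repeated use of (2.5) yields
$$\|P_q\xi\|_*\le\sum_{k\ge q}\Big(B|\eta_k|+\|(I-P_{k+1})J\eta_k\|_*\Big). \tag{2.7}$$

We have $\mathbb E|\eta_q|^2=L^{-q}$. Since $J_{jj}=0$, the coordinate $(J\eta_q)_j$ is independent of $\kappa_j$. Also $\mathbb E[\bar\rho_j^{3/2}\mathbf 1_{\{\kappa_j\le q\}}]\le2L^{q/2}$. Therefore
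$$\mathbb E\|(I-P_{q+1})J\eta_q\|_*^2\le2B^2L^{-q/2},\qquad \mathbb E|\eta_{q+1}|^2\le B^2L^{-2q-1}.$$
In particular, the term $k=q$ in (2.7) has mean at most $CL^{-q/4}$.

For $k>q$, condition on $P_0,\dots,P_{k-1}$. This fixes $\eta_{k-1}$ and keeps the $\kappa_j$ independent. The coordinate $(J\eta_k)_j=(JP_kJ\eta_{k-1})_j$ is then independent of $\kappa_j$, and the conditional probability of $\kappa_j\ge k+1$ is at most $L^{-2}$. Hence $\mathbb E|\eta_{k+1}|^2\le B^2L^{-2}\,\mathbb E|\eta_k|^2$, and so
$$\mathbb E|\eta_k|^2\le B^{2(k-q)}L^{1-2k},\qquad k>q .$$
By (2.5), the $k$th term in (2.7) is at most $2BL^{3k/4}|\eta_k|$. Since $BL^{-1/4}=1/2$, its mean is at most $2BL^{1/2}L^{-q/4}2^{-(k-q)}$. This proves (2.6).

The diagonal matrix with entries $\bar\rho_j^{1/8}$ is a sum of the $P_q$, $q\ge0$, with coefficients between $0$ and $L^{q/8}$. So (2.6) implies
$$\mathbb E\big\|(\bar\rho_j^{1/8}\xi_j)_j\big\|_*\le C|\xi|. \tag{2.8}$$

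Now let $X_0$ be the maximum of $\sum_j\rho_j^{1/8}|b_j|$ over scalar families with $Q(b)\le1$. For such a family, the vector $\beta_j:=p_j^{-1/2}b_j$ lies in $\mathcal B$, by (2.2) and because $\rho_j\le\bar\rho_j$. Further,
$$\sum_j\bar\rho_j^{1/8}|b_j|=\sum_j\varepsilon_j\bar\rho_j^{1/8}|b_j|+2\sum_{j:\,\varepsilon_j=-1}\bar\rho_j^{1/8}|b_j| .$$
In the last sum $w_j=p_j$. The Cauchy inequality therefore gives
$$X_0\le\max_{\beta\in\mathcal B}\sum_j\varepsilon_j\bar\rho_j^{1/8}p_j^{1/2}|\beta_j|+2\Big(\sum_jp_j\bar\rho_j^{1/4}\Big)^{1/2}.$$
The second term has mean at most $C$, by (2.1) and (2.3). To the first term apply Lemma 2.2 with the $\kappa_j$ fixed. Then apply (2.8) with the signs fixed and $\xi_j=\varepsilon_jp_j^{1/2}$. We obtain $\mathbb EX_0\le C$.

For $b_j\in\mathbb R^N$, apply the scalar inequality to the numbers $\langle b_j,\gamma\rangle$, where $\gamma$ is a standard Gaussian vector, and average over $\gamma$. This gives (2.4) with $X=(\pi/2)^{1/2}X_0$. $\square$

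Next we define intermediate targets. For $k\ge0$ put
$$S_k:=\{j:w_j\ge2^{-k}\},\qquad \pi_{jk}:=\mathbb P(j\in S_k),$$
$$d_{j,k}:=\frac{\mathbf 1_{S_k}(j)}{\pi_{jk}}\,d_j,\qquad G_k:=\sum_jd_{j,k}\,g_j .$$
The sets $S_k$ increase, and $G_k=G$ once $2^{-k}\le\min_jp_j$. Let $d_{j,-1}:=0$ and $\Delta_j:=\sum_{k\ge0}|d_{j,k}-d_{j,k-1}|$.

**Lemma 2.5.** *We have*
$$\mathbb E\sum_{k\ge0}2^k\|G-G_k\|^2\le C,\qquad \mathbb E\sum_j\frac{\Delta_j^2}{w_j}\le C .$$

*Proof.* If $2^kp_j\ge1$, then $\pi_{jk}=1$. Otherwise (2.3) gives $\pi_{jk}^{-1}\le2L(2^kp_j)^{-2/3}$. By independence,
$$\mathbb E\|G-G_k\|^2=\sum_j|d_j|^2(\pi_{jk}^{-1}-1).$$
Thus the first expectation is at most
$$2L\sum_j\frac{|d_j|^2}{p_j}\sum_{k:\,2^kp_j<1}(2^kp_j)^{1/3}\le C .$$
For $j\in S_k$ the same bounds give $\pi_{jk}^{-1}\le2L\rho_j$. Since $\pi_{jk}$ is nondecreasing in $k$, we get $\Delta_j\le4L\rho_j|d_j|$. Hence $\Delta_j^2/w_j\le16L^2\rho_j^{1/2}|d_j|^2/p_j$, and the second estimate follows from (2.1) and (2.3). $\square$

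*Proof of Theorem 2.1.* By Lemmas 2.4 and 2.5 we can fix an outcome for which
$$X+\sum_{k\ge0}2^k\|G-G_k\|^2+\sum_j\frac{\Delta_j^2}{w_j}\le C. \tag{2.9}$$
We construct the steps for $G$. We keep a stage number $k$ and a representation of the current residual $R=(R^1,\dots,R^N)$ in the form
$$R=G-G_k+\sum_jb_jg_j,\qquad b_j=0\ \text{ for } j\notin S_k. \tag{2.10}$$
Initially $k=0$, $R=G$ and $b_j=d_{j,0}$. Write $y_j:=(\langle R^i,g_j\rangle)_{i=1}^N$. As long as $\|R\|^2>\lambda$, do the following.

1. If $\|R\|\le2\|G-G_k\|$, add $d_{j,k+1}-d_{j,k}$ to every $b_j$ and increase $k$ by one.
2. Otherwise, choose $j$ with $b_j\ne0$ that maximizes $\langle b_j,y_j\rangle/|b_j|$, and make a step with $g_j$. Thus $R$ becomes $R-y_jg_j$, and $b_j$ becomes $b_j-y_j$.

Both operations preserve (2.10). The first occurs only finitely often, since $G_k=G$ for large $k$. Before the second one, (2.10) gives
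$$\sum_l\langle b_l,y_l\rangle\ge\tfrac12\|R\|^2,\qquad \Big\|\sum_lb_lg_l\Big\|\le\tfrac32\|R\|. \tag{2.11}$$
So the required $j$ exists, and it satisfies
$$\langle b_j,y_j\rangle>0,\qquad |y_j|\ge\frac{\|R\|^2}{2\sum_l|b_l|}. \tag{2.12}$$
The step lowers $\|R\|^2$ by $|y_j|^2$.

We now bound the coefficients. Let $Y_j$ be the sum of $|y_j|^2$ over the steps made so far with index $j$. By (2.12), each such step raises $|b_j|^2$ by at most $|y_j|^2$. Induction over the operations shows that at stage $k$,
$$|b_j|\le\sum_{l\le k}|d_{j,l}-d_{j,l-1}|+Y_j^{1/2}\le\Delta_j+Y_j^{1/2}.$$
Stage $k$ uses only indices with $w_j\ge2^{-k}$. Stage $0$ begins with $\|R\|\le\sum_j|d_j|\le2$, and stage $k\ge1$ begins with $\|R\|\le2\|G-G_{k-1}\|$. Consequently
$$\sum_j\frac{Y_j}{w_j}\le4+4\sum_{k\ge1}2^k\|G-G_{k-1}\|^2 .$$
By (2.9), at all times
$$\sum_j\frac{|b_j|^2}{w_j}\le C. \tag{2.13}$$

Put $z:=\|R\|^2/\lambda$. Before each step we have $z>1$, so (2.11) and (2.13) give $Q(b)\le Cz$. Also $\sum_j\rho_j^{-3/4}|b_j|\le C$, by (2.13), (2.1) and the Cauchy inequality. Hölder's inequality and (2.4) now give
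$$\sum_j|b_j|\le\Big(\sum_j\rho_j^{1/8}|b_j|\Big)^{6/7}\Big(\sum_j\rho_j^{-3/4}|b_j|\Big)^{1/7}\le Cz^{3/7}.$$
By (2.12), the step lowers $z$ by at least $c\lambda z^{8/7}$. By convexity, it either gives $z=0$ or raises $z^{-1/7}$ by at least $c\lambda/7$. Since $z^{-1/7}<1$ before every step, the process stops after at most $C_0/\lambda$ steps, where $C_0$ is an absolute constant.

At that point $\|R\|^2\le\lambda$. The same steps applied to $F$ leave a residual of norm at most $\|R\|+\|F-G\|\le3\lambda^{1/2}$. If $m\ge C_0$, take $\lambda=C_0/m$ and add arbitrary steps to reach length $m$. If $m<C_0$, the bound $\|F_m\|\le1$ suffices. $\square$

*Proof of Theorem 1.2.* Let $t:=(N/m)^{1/2}$. Choose finite sums $h^i=\sum_jc^i_jg_j$, $g_j\in\mathcal D$, such that $s_i:=\sum_j|c^i_j|$ satisfies
$$\|f^i-h^i\|+ts_i\le2K(f^i,t).$$
Theorem 2.1 provides a sequence with
$$\sum_i\|h^i_m\|^2\le\frac Cm\Big(\sum_is_i\Big)^2\le Ct^2\sum_is_i^2 .$$
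It remains to use $\|f^i_m\|\le\|h^i_m\|+\|f^i-h^i\|$. $\square$

To see that (1.2) is sharp, let $\mathcal D$ be an infinite orthonormal basis, let $m\ge N$, and put $n:=\lceil2m/N\rceil$. Take for $f^1,\dots,f^N$ the averages of disjoint sets of $n$ basis elements. Any approximants from the span of $m$ elements of $\mathcal D$ have total squared error at least
$$\frac{Nn-m}{n^2}\ge\frac N{2n}\ge\frac{N^2}{6m}.$$

## 3. Simultaneous expansions by a greedy algorithm

The function $K(f,\cdot)$ is concave and nondecreasing. It tends to zero as $t\to0$, because the span of $\mathcal D$ is dense. Directly from the definition,
$$\min(1,t)\|f\|\le K(f,t)\le\|f\|,$$
and
$$\langle f,x\rangle\le K(f,t)\max\{\|x\|,\|x\|_{\mathcal D}/t\},\qquad x\in H. \tag{3.1}$$
In proving Theorem 1.3 we may assume that $\max_i\|f^i\|=1$. Then $\min(1,t)\le\omega(t)\le1$.

The algorithm has a continuous parameter $r\ge1$. Put
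$$u:=2\int_0^r\omega(1/s)\,ds,\qquad \alpha:=r\omega(1/r),\qquad \sigma:=ru^{-1/2}.$$
Since $\omega(1/s)$ is nonincreasing, $ru'=2\alpha\le u$. It follows that $d\ln\sigma/d\ln r=1-\alpha/u$ lies in $[1/2,1]$, and that $u/\sigma^2=(u/r)^2$ is nonincreasing. A dot will denote the derivative with respect to $\ln\sigma$. We have
$$u\ge2,\qquad \sigma^2\ge\tfrac12,\qquad \alpha\ge1,\qquad \dot u\ge2\alpha. \tag{3.2}$$

After $m$ steps we keep a list $g_1,\dots,g_n\in\mathcal D$, possibly with repetitions, positive weights $\nu_j$, and coefficients $b_{ij}$ such that
$$f^i_m=f^i-\sum_{j=1}^nb_{ij}g_j. \tag{3.3}$$
Define
$$V_i:=\sigma^2\Big(\|f^i_m\|^2+\sum_j\frac{b_{ij}^2}{\nu_j}\Big),\qquad \gamma_i:=\frac1{u-V_i},\qquad y_{ij}:=\langle f^i_m,g_j\rangle .$$
We shall prove that $V_i<u$ at all times. The factors $\gamma_i$ give priority to the elements that are close to this bound. The greedy choice is based on the scores
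$$Z_j:=\sigma^2\sum_i\gamma_i\frac{(b_{ij}-\nu_jy_{ij})^2}{\nu_j(\nu_j+1)},\qquad Z(g):=\frac{\sigma^2}2\sum_i\gamma_i\langle f^i_m,g\rangle^2 .$$

**Simultaneous Recursive Greedy Algorithm (SRGA).** *Begin with $r=1$, $m=0$ and an empty list. Repeatedly apply the first available rule.*

1. *If $Z_j\ge e^{1/u}-1$ for some $j$, make a step with $g_j$. Add $y_{ij}$ to $b_{ij}$ for all $i$, and add $1$ to $\nu_j$.*
2. *If $\sup_{g\in\mathcal D}Z(g)\ge8/u$, choose $g\in\mathcal D$ with $Z(g)\ge7/u$. Append $g$ to the list with coefficients $\langle f^i_m,g\rangle$ and weight $2$, and make a step with $g$.*
3. *Increase $r$ continuously, keeping every ratio $\nu_j/\sigma$ fixed, until rule 1 or rule 2 applies.*

Rule 1 adds a new term to the series (1.1) and leaves the earlier terms unchanged. The numbers $b_{ij}$ only record totals.

**Lemma 3.1.** *The SRGA is well defined for all $r\ge1$. At all times $V_i<u$ for every $i$, and $m\le12Nr^2$.*

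*Proof.* While all $V_i<u$, put
$$\Phi:=-\sum_i\ln(1-V_i/u),\qquad W:=\sum_j(\nu_j+1),\qquad \Psi:=\frac{u\Phi+W}{\sigma^2}.$$
Note that $\Phi\ge0$ and $m\le W$. Initially $u=2$, $\sigma^2=1/2$ and $V_i\le1/2$, so
$$\Psi<12Nu. \tag{3.4}$$
We show that (3.4) persists.

Consider a step first. For rule 1 we use the identity
$$\frac{(b+y)^2}{\nu+1}-\frac{b^2}\nu-y^2=-\frac{(b-\nu y)^2}{\nu(\nu+1)} .$$
Under either rule, each $V_i$ decreases by some $\delta_i\ge0$, and $\sum_i\gamma_i\delta_i$ equals the score $Z$ of the step. Hence $\Phi$ decreases by
$$\sum_i\ln(1+\gamma_i\delta_i)\ge\ln(1+Z).$$
Under rule 1 this is at least $1/u$, while $W$ increases by $1$. Under rule 2 it is at least $3/u$, since $e^{3/u}-1\le7/u$ for $u\ge2$, while $W$ increases by $3$. So a step never increases $\Psi$.

Under rule 3 we have $\dot\nu_j=\nu_j$. By (3.3), $\|f^i_m\|^2=\langle f^i,f^i_m\rangle-\sum_jb_{ij}y_{ij}$. Therefore
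$$\dot V_i=\sigma^2\Big(2\|f^i_m\|^2+\sum_j\frac{b_{ij}^2}{\nu_j}\Big)\le2\sigma^2\langle f^i,f^i_m\rangle+\sigma^2\sum_j\frac{(b_{ij}-\nu_jy_{ij})^2}{\nu_j}.$$
Since rule 1 does not apply,
$$\sum_i\gamma_i\dot V_i\le2\sigma^2\sum_i\gamma_i\langle f^i,f^i_m\rangle+(e^{1/u}-1)W. \tag{3.5}$$
Since rule 2 does not apply, $\|f^i_m\|_{\mathcal D}^2\le16/(u\sigma^2\gamma_i)$. Also $V_i<u$ gives $\|f^i_m\|<r/\sigma^2$. We use (3.1) with $t=1/r$, and the inequality $\max(1,\sqrt x)\le1+x/4$, to get
$$\sigma^2\langle f^i,f^i_m\rangle\le\alpha\Big(1+\frac{4\sigma^2}{u\gamma_i}\Big). \tag{3.6}$$
As $\gamma_i\ge1/u$, it follows from (3.2), (3.5) and (3.6) that
$$\dot\Phi=\sum_i\gamma_i\dot V_i-\dot u\sum_i\Big(\gamma_i-\frac1u\Big)\le(e^{1/u}-1)W+\frac{N\alpha(8\sigma^2+2)}u .$$
Now $u/\sigma^2$ is nonincreasing, $\dot W\le W$, and $u(e^{1/u}-1)\le1+1/u$. Together with $\sigma^2\ge1/2$, this gives
$$\dot\Psi\le\frac{u\dot\Phi-W}{\sigma^2}\le\frac\Psi u+12N\alpha .$$
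Thus $\Theta:=\Psi-12Nu$ satisfies
$$\dot\Theta\le\Theta/u+12N(1-\alpha)\le\Theta/u .$$
So $\Theta$ remains negative, which proves (3.4).

On each bounded interval of values of $r$, inequality (3.4) bounds $\Phi$. Hence the $V_i$ stay away from $u$. In particular, the scores $Z_j$ and $\sup_gZ(g)$ are continuous between steps, so rule 3 is well defined. Finally,
$$m\le W\le\sigma^2\Psi\le12Nr^2 ,$$
so only finitely many steps occur on such an interval. $\square$

*Proof of Theorem 1.3.* Run the SRGA. If it makes only finitely many steps, continue the sequence arbitrarily. For $m\le12N$, the right side of (1.3) equals $2$ and there is nothing to prove.

For $m>12N$, let $r=(m/(12N))^{1/2}$. By Lemma 3.1, at most $m$ steps have been made when the parameter reaches $r$. At that time every residual has norm less than $u^{1/2}/\sigma=u/r$. Further steps cannot increase these norms, which proves (1.3). The right side of (1.3) tends to zero because $\omega(t)\to0$ as $t\to0$.

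For elements of $A_1(\mathcal D)$ we have $\omega(t)\le\min(1,t)$. The right side of (1.3) is then at most $2(1+\ln r)/r$ for $r\ge1$, and (1.4) follows. $\square$

*Proof of Theorem 1.4.* (i) Let $f$ have an expansion with $\|f_m\|\le(m+1)^{-a}$. Then
$$\sum_{2^k\le j<2^{k+1}}|c_j(f)|\le2^{k/2}\|f_{2^k-1}\|\le2^{k(1/2-a)} .$$
For $0<t\le1$ choose $l$ with $2^l\le t^{-2}<2^{l+1}$. The partial sum with $2^l-1$ terms shows that
$$K(f,t)\le2^{-la}+t\sum_{0\le k<l}2^{k(1/2-a)}\le C(a)t^{2a}.$$
Hence $\omega(t)\le C(a)\min(1,t^{2a})$. Since $2a<1$, Theorem 1.3 gives the required estimate.

For sharpness put
$$c_j:=\big(j^{-2a}-(j+1)^{-2a}\big)^{1/2},\qquad\text{so that}\qquad\sum_{j>m}c_j^2=(m+1)^{-2a}. \tag{3.7}$$
Let $\mathcal D=\{e_{ij}:1\le i\le N,\ j\ge1\}$ be an orthonormal basis, and let $f^i:=\sum_jc_je_{ij}$. For some $i$, at most $m/N$ of the first $m$ steps use the elements $e_{ij}$. For this $i$ we have $\|f^i_m\|\ge(1+m/N)^{-a}$.

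(ii) Define $c_j$ by (3.7). We choose integers $0=n_0<n_1<\cdots$ and write
$$I_k:=\{n_{k-1}+1,\dots,n_k\},\qquad s_k:=\sum_{j\in I_k}c_j .$$
If $a=1/2$, then $\sum_jc_j=\infty$, and we choose the $n_k$ so that $s_k\ge k$. If $a>1/2$, we take $n_k=k$.

Let $\{e_j\}_{j\ge1}\cup\{h_k\}_{k\ge1}$ be an orthonormal basis of $H$. For integers $m_k\ge k$, to be chosen below, put
$$\theta_k:=(4m_k)^{-1/2},\qquad e_j':=(1-\theta_k^2)^{1/2}e_j+\theta_kh_k\quad(j\in I_k).$$
Then $\mathcal D:=\{e_j,e'_j:j\ge1\}$ is a dictionary.

Suppose that a residual has coordinate $c_j$ at $e_j$ and coordinate $x$ at $h_k$, where $j\in I_k$. A step with $e'_j$ followed by a step with $e_j$ removes the first coordinate and replaces $x$ by
$$(1-\theta_k^2)x-\theta_k(1-\theta_k^2)^{1/2}c_j .$$
No other coordinate changes. Let $\beta_k$ be the initial value of $x$ for which this recursion, run over $j\in I_k$, ends at zero. Solving it backwards, we see that all intermediate values lie in $[0,\beta_k]$, that $\beta_k\ge\theta_ks_k$, and that $\beta_k\to0$ as $\theta_k\to0$. We can therefore take $m_k$ so large that
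$$\beta_k\le2^{-k}(n_k+1)^{-a},\qquad s_km_k^{a-1/2}\ge k .$$

Set
$$f^1:=\sum_jc_je_j,\qquad f^2:=f^1+\sum_k\beta_kh_k .$$
Along $e_1,e_2,\dots$ the error for $f^1$ is $(m+1)^{-a}$. Along $e_1',e_1,e_2',e_2,\dots$ the squared error for $f^2$ after $2j$ steps is at most
$$(j+1)^{-2a}+\sum_{k:\,n_k>j}\beta_k^2\le2(j+1)^{-2a}.$$
So both elements satisfy the hypothesis after multiplication by $2^{-a-1/2}$. This factor does not affect the conclusion.

Now take any common sequence in $\mathcal D$, and apply it to $d:=f^2-f^1$. The spaces $E_k:=\operatorname{span}(\{e_j:j\in I_k\}\cup\{h_k\})$ are mutually orthogonal, and each element of $\mathcal D$ lies in one of them. Hence the squares of the coefficients $c_l(d)$ with $\varphi_l\in E_k$ have sum at most $\beta_k^2$. Since $\|h_k\|_{\mathcal D}=\theta_k$, the Cauchy inequality gives
$$\langle d_{m_k},h_k\rangle\ge\beta_k-\theta_km_k^{1/2}\beta_k=\frac{\beta_k}2\ge\frac{s_k}{4m_k^{1/2}} .$$
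By linearity $d_m=f^2_m-f^1_m$. Therefore
$$m_k^a\max_i\|f^i_{m_k}\|\ge\tfrac18s_km_k^{a-1/2}\ge k/8\to\infty.\qquad\square$$
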